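# A short proof of the bias formula for the information criterion under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimodaira's information criterion estimates the expected Kullback-Leibler loss of a weighted maximum likelihood fit, under covariate shift and misspecification, with bias $O(n^{-3/2})$. An elementary proof of this theorem is given. The regularity conditions, left implicit in the original, are taken to be a smooth model, a compact parameter space, a unique non-degenerate interior optimum, and an envelope with a finite moment of order $5/2$. For every dataset, the remainder is bounded in terms of a single finite-dimensional sample mean, and this bound is averaged by a variance calculation. No limit distribution, bias of the estimate, or expansion of the expected loss is needed. The exponent $5/2$ cannot be lowered. The penalty may be estimated from the data if the estimate is truncated or has a bounded moment of order $3/2$; with no safeguard, its expectation may not exist.

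**Keywords:** Akaike information criterion; Covariate shift; Importance sampling; Misspecification; Moment condition; Weighted likelihood.

## 1 Introduction

Let $z_t=(x_t,y_t)$, $t=1,\ldots,n$, be independent draws from $q(y|x)q_0(x)$. A model $p(y|x,\theta)$, $\theta\in\Theta\subset\mathcal R^m$, which need not contain $q(y|x)$, is fitted to them and then used where the covariate has another density $q_1(x)$. The ratio $q_1/q_0$ is known, and $q_1$ vanishes wherever $q_0$ does. For a fixed weight function $w$, put

$$
l_w(z|\theta)=-w(x)\log p(y|x,\theta),\qquad l_1(z|\theta)=-\frac{q_1(x)}{q_0(x)}\log p(y|x,\theta).
$$

We write $E$ for expectation under the sampling distribution, and a bar for the average over $z_1,\ldots,z_n$. The maximum weighted log-likelihood estimate (MWLE) $\hat\theta$ is any measurable minimizer of $\bar l_w(\theta)$. It is judged by the Kullback-Leibler loss

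$$
\mathrm{loss}_1(\theta)=-\int q_1(x)\int q(y|x)\log p(y|x,\theta)\,dy\,dx=E\,l_1(z|\theta).
$$

Theorem 1 of Shimodaira (1998) says that $\bar l_1(\hat\theta)$, corrected by a trace term, estimates $E\,\mathrm{loss}_1(\hat\theta)$ with bias $O(n^{-3/2})$. (The journal version is Shimodaira, 2000; we refer to the 1998 text.) His proof expands the two expectations separately to second order. Both expansions involve the $O(n^{-1})$ bias of $\hat\theta$ and the covariance of its normal limit, and these terms cancel at the end.

Shorter derivations of such trace terms subtract first. In our notation they expand only

$$
D(\theta)=\bar l_1(\theta)-\mathrm{loss}_1(\theta). \tag{1.1}
$$

The closest one we know is that of Baba & Ninomiya (2021, Section 3.1) for inverse probability weighting, and we start in the same way. They deliberately stop at the expectation of a weak limit, which does not bound the bias. The leave-one-out argument of Stone (1977), made precise by Dæhlen, Hjort & Hobæk Haff (2026), likewise gives a statement in probability. Iyengar, Lam & Wang (2023) obtain bias $o(n^{-1})$ for general losses by a second order analysis with influence functions.

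The laborious part of a complete proof is taking expectations of the remainders, which Shimodaira does formally. For other criteria this step has been justified by first proving moment convergence of the estimate. The tools include negative moment bounds (Findley & Wei, 2002) and polynomial type large deviation inequalities (Yoshida, 2011; Umezu et al., 2019).

Here both the stochastic expansions and their justification are replaced by one inequality,

$$
|\text{remainder}|\le C\,\xi^2\min(\xi,1), \tag{1.2}
$$

where $\xi$ is the length of a centered sample mean of fixed dimension. Under the compactness, smoothness and moment conditions of Section 3, it holds for every $n$ and every dataset, so it can simply be integrated.

The ingredients are classical. The finite covering is that of Wald (1949). Distinguishing whether sample means are close to their expectations goes back at least to Cramér (1946, Section 27.7), and Bhattacharya & Ghosh (1978) study minimum contrast estimates through finitely many sample means. Removing one summand from a sum is a familiar step in the method of Stein (1972). Our contribution is their combination into (1.2), the resulting proof, and the moment condition that it yields.

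Section 2 exhibits (1.2) in an explicit case. Section 3 states it in general, and Section 4 gives the expectation of its right hand side. The theorem follows in Section 5, where we also note how its statement differs from the printed one. Section 6 shows why the qualifications are needed, and Section 7 contains some remarks. The lemmas and the theorem are proved in the appendix, without using results from the papers above.

## 2 Illustrative example in location

Take the model $y\sim N(\theta,1)$ with $\Theta=[-1,1]$ and $w\equiv1$. Suppose that $r=q_1/q_0$ is bounded, $Ey=0$ and $Ey^2<\infty$. Then $\hat\theta$ is the point of $[-1,1]$ nearest to $\bar y$. With $v=E(ry)-\overline{ry}$ we have $D(\theta)=D(0)+v\theta+\frac12(\bar r-1)\theta^2$, and so

$$
D(\hat\theta)=D(0)+v\bar y+R,\qquad R=v(\hat\theta-\bar y)+\tfrac12(\bar r-1)\hat\theta^2. \tag{2.1}
$$

The term $D(0)$ has mean zero. The term $v\bar y$ has mean exactly $-E(ry^2)/n$, which is what the criterion corrects.

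Let $\xi$ be the length of the centered sample mean $(\bar y,v,\bar r-1)$. If $\xi\le1$, then $\hat\theta=\bar y$ and $|R|\le\xi^3/2$. If $\xi>1$, then $|R|\le\xi^2+\xi/2$. Thus (1.2) holds with $C=2$. The general proof has the same two cases.

## 3 Finite-sample properties of MWLE

Let $\nabla$ denote differentiation in $\theta$, a prime the transpose, and $|\cdot|$ the Euclidean norm of a vector or the operator norm of a matrix. The letter $C$ denotes constants that depend on neither $n$ nor the data.

Shimodaira asks for a sufficiently smooth model and conditions like those of White (1982), where $\Theta$ is compact and the log-likelihood and its derivatives are dominated. We make them explicit as follows.

**(C1)** $\Theta$ is compact. For $l=l_1$ and $l=l_w$, the function $l(z|\theta)$ is integrable for each $\theta\in\Theta$, and twice continuously differentiable in $\theta$ on a neighborhood of $\Theta$. The minimizer $\theta^*$ of $E\,l_w(z|\theta)$ is unique and interior to $\Theta$, and $H=E\,\nabla^2l_w(z|\theta^*)$ is non-singular.

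**(C2)** There are an open ball $B\subset\Theta$ centered at $\theta^*$ and a function $M(z)\ge1$ with $EM^{5/2}<\infty$ such that, for $l=l_1$ and $l=l_w$,

$$
\begin{aligned}
&|l(z|\theta)-l(z|\theta^*)|\le M(z) &&(\theta\in\Theta),\\
&|\nabla l(z|\theta)|\le M(z),\qquad |\nabla^2l(z|\theta)|\le M(z) &&(\theta\in B),\\
&|\nabla^2l(z|\theta)-\nabla^2l(z|\theta^*)|\le M(z)\,|\theta-\theta^*| &&(\theta\in B).
\end{aligned}
$$

The last line holds when the third derivatives are dominated on $B$. By (C2), expectations may be differentiated twice under the integral sign on $B$. In particular $E\,\nabla l_w(z|\theta^*)=0$, so that

$$
s=\nabla\bar l_w(\theta^*),\qquad v=\nabla D(\theta^*)
$$

are both centered sample means. Write $\hat H=\nabla^2\bar l_w(\hat\theta)$, and define the remainder $R$ by

$$
D(\hat\theta)=D(\theta^*)-v'H^{-1}s+R. \tag{3.1}
$$

**Lemma 1** *Assume (C1) and (C2). There is a finite-dimensional function $T(z)$, not depending on $n$, with $ET=0$ and $|T|\le CM$, such that $\xi=|\bar T|$ satisfies*

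$$
|R|\le C\,\xi^2\min(\xi,1) \tag{3.2}
$$

*for every $n$ and every dataset. Moreover, there is a constant $\varepsilon\in(0,1)$ such that $\xi\le\varepsilon$ implies*

$$
\hat\theta\in B,\qquad |\hat\theta-\theta^*|\le C\xi,\qquad |\hat H-H|\le C\xi. \tag{3.3}
$$

## 4 Expected remainder

The estimate $\hat\theta$ does not appear on the right hand side of (3.2). What is left is a fact about sample means.

**Lemma 2** *Suppose $ET=0$, $|T|\le CM$ and $EM^{5/2}<\infty$. Put $\xi=|\bar T|$ and $\rho=\min(\xi,1)$. Then*

$$
E\{\rho\,M(z_1)^2\}=O(n^{-1/2}),\qquad E(\rho\,\xi^2)=O(n^{-3/2}). \tag{4.1}
$$

Together the two lemmas give $E|R|=O(n^{-3/2})$.

## 5 Information criterion

Define

$$
J=E\{\nabla l_1(z|\theta^*)\,\nabla l_w(z|\theta^*)'\},\qquad
\hat J=\frac1n\sum_{t=1}^n\nabla l_1(z_t|\hat\theta)\,\nabla l_w(z_t|\hat\theta)'.
$$

Let $\kappa=\mathrm{tr}(JH^{-1})$ and $\hat\kappa=\mathrm{tr}(\hat J\hat H^{-1})$, with $\hat\kappa=0$ when $\hat H$ is singular. Shimodaira's criterion is

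$$
\mathrm{IC}_w=-2\sum_{t=1}^n\frac{q_1(x_t)}{q_0(x_t)}\log p(y_t|x_t,\hat\theta)+2\kappa=2n\,\bar l_1(\hat\theta)+2\kappa. \tag{5.1}
$$

**Theorem 1** *Assume (C1) and (C2).*

*(i) The criterion satisfies*

$$
E(\mathrm{IC}_w/2n)=E\,\mathrm{loss}_1(\hat\theta)+O(n^{-3/2}). \tag{5.2}
$$

*(ii) The estimates $\hat J$ and $\hat H$ are consistent. Formula (5.2) remains true when $\kappa$ is replaced by $\tilde\kappa=\hat\kappa\,1\{|\hat\kappa|\le n\}$, which equals $\hat\kappa$ with probability tending to one. It is true with $\hat\kappa$ itself if $E|\hat\kappa|^{3/2}=O(1)$.*

The model may be misspecified, $w$ need not equal $q_1/q_0$, and the order of the error is the original one. The statement differs from the printed one in three respects.

First, the matrix $J_w$ in the 1998 text has $(q_1/q_0)\nabla\log p=-\nabla l_1$ as its first factor, and so equals $-J$. This is a misprint: formula (6.2) there, and the reduction to the criterion of Takeuchi (1976), both require the present sign.

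Second, a moment condition is stated. Section 6 shows that (5.2) is false if its exponent is lowered.

Third, the original allows $\hat J$ and $\hat H$ to be substituted without qualification. Read literally as a claim about expectations, this is false, as Section 6 also shows. Part (ii) supplies the missing safeguard.

## 6 Example revisited

*The exponent $5/2$.* In Section 2, let $q_1=q_0$, and let $y$ be symmetric with $P(|y|>c)=(1+c)^{-\alpha}$ for $c\ge0$, where $2<\alpha<5/2$. Condition (C1) holds. The inequalities of (C2) hold with $M=1+|y|$, which has all moments of order below $\alpha$. By (2.1), the bias of $\mathrm{IC}_w/2n$ is exactly $ER$, where now $R=|\bar y|\max(|\bar y|-1,0)$.

Given $|y_1|,\ldots,|y_n|$, the signs are independent and fair. Hence, with conditional probability at least $1/2$, adding the other observations to the one of largest modulus does not reduce that modulus. It follows that

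$$
ER\ge2P(|\bar y|>2)\ge P\Big(\max_t|y_t|>2n\Big)\sim2^{-\alpha}n^{1-\alpha},
$$

which is not $O(n^{-3/2})$. Since $\alpha$ may be arbitrarily close to $5/2$, no smaller exponent suffices in (C2). Note that the log-likelihood, its second derivative and the squared score all have integrable envelopes here. Domination of the kind used for asymptotic normality is therefore not enough for (5.2).

*The estimated penalty.* Keep $q_1=q_0$ and $w\equiv1$, but take the model $N(\theta^2,1)$ with $\Theta=[1,3]$, and let $y\sim N(4,1)$. Then $\theta^*=2$ and $H=16$, and (C1) and (C2) hold with $M=C(1+|y|)$. When $\bar y>9$,

$$
\hat\theta=3,\qquad \hat H=54-2\bar y,\qquad \hat J\ge36(\bar y-9)^2.
$$

The density of $\bar y$ is continuous and positive at $27$, where $\hat H$ changes sign. Thus the positive and negative parts of $\hat\kappa$ both have infinite mean, for every $n$. The criterion with untruncated $\hat\kappa$ has no expectation, although the model is smooth and correctly specified.

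## 7 Concluding remarks

The proof of (5.2) consists of a finite covering, two first order Taylor formulas, and the variance of a sum of independent variables. It uses no central limit theorem, uniform law of large numbers, maximal inequality or uniform integrability argument. The quantities $b_w$, $G_w$, $K_w^{[1]}$ and $K_w^{[2]}$ of the original proof are never evaluated. They are still needed to describe the expected loss itself, as in Section 4 of Shimodaira (1998), but not to estimate it.

The form of $l_w$ and $l_1$ plays no role. Theorem 1 therefore holds for any fitting loss and evaluation loss that satisfy (C1) and (C2). Takeuchi's criterion is the case $l_w=l_1=-\log p$.

As in the original theorem, the weight is fixed and the density ratio is known. We make no claim for data-dependent weights or for non-compact $\Theta$.

## A Appendix

**Proof of Lemma 1.** Put $u=\hat\theta-\theta^*$, $\mu=EM+1$ and $\gamma=1/|H^{-1}|$. Fix $\delta>0$ smaller than the radius of $B$, with $\mu\delta\le\gamma/4$.

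For a relatively open ball $V$ in $\Theta$, let

$$
k_V(z)=\inf_{\theta\in V}\{l_w(z|\theta)-l_w(z|\theta^*)\}.
$$

This is measurable by continuity in $\theta$, and $|k_V|\le M$. As $V$ shrinks to a point $\theta\ne\theta^*$, dominated convergence gives $Ek_V\to E\,l_w(z|\theta)-E\,l_w(z|\theta^*)>0$. So finitely many balls with $Ek_V>0$ cover the compact set $\{\theta\in\Theta:|\theta-\theta^*|\ge\delta\}$.

Let $T$ list these $k_V$, the function $M$, and the entries of $\nabla l(z|\theta^*)$ and $\nabla^2l(z|\theta^*)$ for $l=l_1,l_w$, each minus its expectation. Then $|T|\le CM$, and every dataset satisfies $|s|\le\xi$, $|v|\le\xi$ and $\bar M\le EM+\xi$. Choose $\varepsilon>0$ smaller than $1$, $\gamma/4$ and each of the finitely many $Ek_V$.

*Case $\xi>\varepsilon$.* By (3.1) and the first line of (C2),

$$
|R|\le\bar M+EM+\xi^2/\gamma\le 2EM+\xi+\xi^2/\gamma\le C\xi^2.
$$

Since $\min(\xi,1)>\varepsilon$, this gives (3.2).

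*Case $\xi\le\varepsilon$.* Every $\bar k_V$ is positive, so no point of the covering balls minimizes $\bar l_w$. Hence $|u|<\delta$ and $\nabla\bar l_w(\hat\theta)=0$. On the segment from $\theta^*$ to $\hat\theta$, the last line of (C2) gives

$$
|\nabla^2\bar l_w-H|\le\xi+\mu|u|,\qquad |\nabla^2D|\le\xi+2\mu|u|. \tag{A.1}
$$

Along this segment $\nabla\bar l_w$ goes from $s$ to $0$, so

$$
|s+Hu|\le(\xi+\mu|u|)\,|u|\le\gamma|u|/2. \tag{A.2}
$$

Thus $\gamma|u|\le|Hu|\le\xi+\gamma|u|/2$, that is, $|u|\le2\xi/\gamma$. Both bounds in (A.1) are then at most $C\xi$, and (3.3) follows. Finally,

$$
R=\{D(\hat\theta)-D(\theta^*)-v'u\}+v'H^{-1}(s+Hu).
$$

In absolute value, the first term is at most $C\xi^3$ by Taylor's formula and (A.1), and the second is at most $C\xi^3$ by the first inequality in (A.2). ∎

**Proof of Lemma 2.** Write $T_1=T(z_1)$ and $\bar T=a+T_1/n$. The vector $a$ is independent of $z_1$, and $(E|a|)^2\le E|a|^2\le E|T|^2/n$. We have

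$$
\rho\le|a|+\min(|T_1|/n,1)\le|a|+(|T_1|/n)^{1/2}.
$$

Multiplying by $M(z_1)^2$ and taking expectations gives the first claim.

Let $\rho_a=\min(|a|,1)$. Then $|\rho-\rho_a|\le|T_1|/n$, and $E(\rho_aT_1'a)=0$ by independence. By symmetry among the observations,

$$
\begin{aligned}
E(\rho\,\xi^2)=E(\rho\,T_1'\bar T)&=\frac1nE(\rho|T_1|^2)+E\{(\rho-\rho_a)T_1'a\}\\
&\le\frac1n\Big\{E(\rho|T_1|^2)+E|T_1|^2\,E|a|\Big\}=O(n^{-3/2}).
\end{aligned}
$$

The last step uses the first claim and $|T|\le CM$. ∎

**Proof of Theorem 1 (i).** The function $\mathrm{loss}_1$ is bounded on $\Theta$ by (C2). By (5.1) and (3.1),

$$
\mathrm{IC}_w/2n-\mathrm{loss}_1(\hat\theta)=D(\theta^*)+\big(\kappa/n-v'H^{-1}s\big)+R.
$$

The first term has mean zero, because $\theta^*$ is not random. So has the second, because independence and $E\,\nabla l_w(z|\theta^*)=0$ give $E(vs')=J/n$, and $H$ is symmetric. Lemmas 1 and 2 give $E|R|=O(n^{-3/2})$. ∎

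**Proof of Theorem 1 (ii).** By part (i), an estimate may replace $\kappa$ whenever its mean is $\kappa+O(n^{-1/2})$.

Let $A$ be the event $\xi\le\varepsilon$. In view of (3.3), we may reduce $\varepsilon$ so that, on $A$, the matrix $\hat H$ is invertible and $|\hat H^{-1}-H^{-1}|\le C\xi$. By Lemma 2,

$$
P(A^c)\le\varepsilon^{-3}E(\rho\,\xi^2)=O(n^{-3/2}). \tag{A.3}
$$

Put $M_t=M(z_t)$ and $Q=n^{-1}\sum_tM_t^2$. Let $J^\circ$ be $\hat J$ with $\theta^*$ in place of $\hat\theta$, so that $EJ^\circ=J$ and $|J^\circ|\le Q$. On $A$, (C2) and (3.3) give $|\hat J|\le Q$ and $|\hat J-J^\circ|\le C\xi Q$. By the law of large numbers, $\xi\to0$, $Q\to EM^2$ and $J^\circ\to J$ in probability. Hence $\hat J$, $\hat H$ and $\hat\kappa$ are consistent, and $P(\tilde\kappa=\hat\kappa)\to1$.

The same bounds show that

$$
|\hat\kappa1_A-\mathrm{tr}(J^\circ H^{-1})|\le C\rho Q
$$

on $A$. This also holds off $A$, where $\rho>\varepsilon$. Since $E(\rho Q)=E(\rho M_1^2)$, Lemma 2 yields

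$$
E(\hat\kappa1_A)=\kappa+O(n^{-1/2}). \tag{A.4}
$$

If $E|\hat\kappa|^{3/2}=O(1)$, Hölder's inequality and (A.3) give $E|\hat\kappa1_{A^c}|=O(P(A^c)^{1/3})=O(n^{-1/2})$. With (A.4), this proves the claim for $\hat\kappa$.

For $\tilde\kappa$, the bound $|\hat\kappa|\le CQ$ on $A$ gives

$$
|\tilde\kappa-\hat\kappa1_A|\le n1_{A^c}+CQ\min(Q/n,1).
$$

The first term has mean $O(n^{-1/2})$ by (A.3). For the second, symmetry and the inequality $\min(c^2,1)\le c^{1/2}$ for $c\ge0$ give

$$
E\{Q\min(Q/n,1)\}\le E\Big[M_1^2\Big\{n^{-2}\sum_{t\ge2}M_t^2+(M_1/n)^{1/2}\Big\}\Big]=O(n^{-1/2}).
$$

Hence $E\tilde\kappa=\kappa+O(n^{-1/2})$ by (A.4). ∎
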